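# The Limits of Transformation Invariance: Rigidity for Wide LoRA Variants and Hardness for Masked LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer is transformation invariant if parameters that define the same model still do so after a step. LoRA-RITE achieves this for standard LoRA, and its authors leave more complicated variants open. We consider any model that is a real-analytic function of LoRA products, assuming that the products are locally identifiable and the layers are wide relative to the ranks. We study preconditioned straight-line optimizers, a class that contains SGD, Adam and LoRA-RITE. Such an optimizer can be exactly invariant if and only if generic equivalent products differ by an element of a finite group of linear maps. Whenever this holds, LoRA-RITE itself is invariant after a fixed change of basis. We also show that other algorithms and approximate invariance offer no general remedy. For rank-two LoRA with a worst-case sparsity mask, unless P = NP, no polynomial-time method with bounded steps and progress comparable to gradient descent can keep its progress on equivalent parameters within a polynomial factor.

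## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) trains two thin factors and adds their product to a frozen weight:

$$Z=AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r}.$$

The product is unchanged by the *gauge transformation* $(A,B)\mapsto(AR,BR^{-\top})$. Yen et al. (2025) argue that an optimizer should not distinguish equivalent factors. They show that diagonal preconditioning cannot achieve this, and they construct a matrix-preconditioned method, LoRA-RITE, that does. They close by asking for the same property in other LoRA variants.

In a variant, the product is processed before the loss sees it. It may be masked, folded into a convolution filter, or combined with other products. Different products can then define the same model. These hidden symmetries need not be linear, need not form a group, and may exist on only part of the parameter space. This raises the question: *which of them can an optimizer respect?*

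One might expect each richer symmetry to be handled by a richer preconditioner. We show that, for wide and locally identifiable adapters, this progression ends at LoRA-RITE.

Our contributions are as follows.

- **A complete characterization.** For wide, locally identifiable, real-analytic adapters, an exactly invariant preconditioned optimizer exists if and only if the generic hidden symmetries are linear (Theorem 1). The optimizer may couple all layers, keep arbitrary state and know the adapter.
- **Universality of LoRA-RITE.** In the same setting, if any preconditioned optimizer is invariant, then so is LoRA-RITE after one fixed change of basis.
- **Hardness of approximate invariance.** For rank-two masked LoRA, combining bounded steps, gradient-descent-like progress and invariance up to a polynomial factor is NP-hard in the worst case. It is unconditionally impossible for methods that reach the next iterate along a continuous path within the step radius (Theorem 2).

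## 2 Transformation Invariance for LoRA Variants

### 2.1 Definition of Transformation Invariance

Let $\theta=(A_j,B_j)_{j=1}^k\in V$ consist of $k$ real LoRA pairs of shapes $m_j\times r_j$ and $n_j\times r_j$. Their products form the tuple

$$\pi(\theta)=(A_jB_j^\top)_{j=1}^k\in E:=\bigoplus_j\mathbb R^{m_j\times n_j}.$$

Let $\Omega\subset V$ be the set where all factors have full column rank, and put $\mathcal X=\pi(V)$ and $\mathcal M=\pi(\Omega)$. On $\Omega$ the gauge directions are

$$K_\theta=\ker D\pi(\theta)=\{(A_jR_j,\,-B_jR_j^\top)_j\},\qquad \gamma:=\dim K_\theta=\sum_jr_j^2 .$$

The set $\mathcal M$ is an analytic manifold of dimension $d=\dim V-\gamma$.

An *adapter* is a map $\phi=\psi\circ\pi$, where $\psi:E\to\mathbb R^N$ is real analytic. Its output may be a weight matrix, or the predictions of an analytic network on a finite set of inputs. Parameters with the same output are *equivalent*.

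A point $\theta\in\Omega$ is *regular* if $\ker D\phi(\theta)=K_\theta$. This property depends only on $\pi(\theta)$, and it implies that $\psi$ embeds a neighborhood of $\pi(\theta)$ in $\mathcal M$. The adapter is *locally identifiable* if it has a regular point. Regular points are then open and dense. A set of regular products is *generic* if it contains a countable intersection of open dense subsets of $\mathcal M$.

We describe an optimizer by its step $\theta+\eta\,u(\theta,\omega)$. The *history* $\omega=(g_1,\dots,g_t)$ lists gradients of losses with respect to the output. The vector $u(\theta,\omega)$ is the direction of step $t$ when the optimizer starts at $\theta$ and its first $t-1$ learning rates are zero.

**Definition 1 (Transformation Invariance).** An optimizer is transformation invariant if there is a generic set $\mathcal M_0$ such that

$$\phi\big(\theta+\eta u(\theta,\omega)\big)=\phi\big(\theta'+\eta u(\theta',\omega)\big)\tag{1}$$

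for all equivalent $\theta,\theta'$ with products in $\mathcal M_0$, all histories $\omega$, and all sufficiently small $\eta\ge0$.

This is the requirement of Yen et al. (2025) with $AB^\top$ replaced by $\phi$. We impose it only at generic points and for small steps, which strengthens the negative result.

**Definition 2 (Linear Symmetry).** A linear symmetry is a map $\Lambda:E\to E$ that satisfies $\psi\circ\Lambda=\psi$ on $\mathcal X$ and has the following form. It replaces each $Z_j$ by $L_jZ_jR_j^\top$ or its transpose, with $L_j,R_j$ invertible, and permutes the results among slots of equal rank.

### 2.2 Existing Optimizers Are Preconditioned

**Definition 3 (Preconditioned Optimizer).** An optimizer is preconditioned if there is a continuous map $P$ from $\Omega$ to the symmetric positive definite operators on $V$ with the following property. For every regular $\theta$ and every $g$, the vector $-P(\theta)D\phi(\theta)^\top g$ is a limit of positive multiples of directions $u(\theta,\omega)$.

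The direction $u$ itself need not be continuous or linear. The definition covers the following methods, without weight decay.

- Any update $\theta-\eta P(\theta)\nabla$ with $P$ as above. Examples are gradient descent and Riemannian gradient descent, $\delta A=-\eta\nabla A(B^\top B)^{-1}$ and $\delta B=-\eta\nabla B(A^\top A)^{-1}$.
- Adam, Adagrad and Shampoo with a positive stabilizer. One vanishingly small gradient gives $P=I$.
- LoRA-RITE (Algorithm 1 of Yen et al.). Write $U_A,U_B$ for the polar bases of the factors. Regularity lets us choose $g_1$ to act on each pair like the weight gradient $U_AU_B^\top$, which makes the second moments scalar. Supply zero gradients until the momentum has decayed, and then a small multiple of $g$. The limiting direction is that of Riemannian gradient descent, up to a positive constant per factor.

## 3 The Limits of Transformation Invariance

### 3.1 Preconditioning Reaches Exactly the Linear Symmetries

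**Theorem 1.** *Let $\phi$ be a locally identifiable adapter with*

$$\min(m_j,n_j)\ge(3\gamma+1)\,r_j\qquad\text{for all }j.\tag{2}$$

*Its linear symmetries form a finite group, and the following are equivalent.*

*(a) Some preconditioned optimizer is transformation invariant.*

*(b) On some generic set, any two products with the same output are related by a linear symmetry.*

*(c) There are fixed invertible matrices $C_j,D_j$ such that Riemannian gradient descent and LoRA-RITE, run on the factors $(C_jA_j,D_jB_j)$, are transformation invariant.*

*If (a) is restricted to optimizers whose $P$ is block diagonal across pairs, then $\gamma$ may be replaced by $r_j^2$ in (2).*

The proof is in Appendix A.1. Its main object is the *twin map*, which sends parameters to another product with the same output. At first this map is defined only locally.

Invariance forces the twin map to be quadratic on the affine space of possible steps. Polynomials have no singularities, so the map continues along every path in $\Omega$. Since $\Omega$ is simply connected, the continuation is single-valued. Width then supplies four step spaces in general position, and the quadratic pieces on them glue to one global quadratic. Finally, a gauge-invariant quadratic is an affine function of the products, and the rank constraint forces it to have the form in Definition 2.

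### 3.2 Polynomial Time Is Not Enough for Approximate Invariance

Theorem 1 leaves two ways out. One could use curved or discontinuous updates, such as natural gradient followed by Newton corrections. One could also accept approximate invariance. We show that in general both fail, even in combination.

Consider *masked LoRA*, $\phi(A,B)=((AB^\top)_{ij})_{(i,j)\in\mathcal E}$, which keeps a pruned layer sparse. Put $\ell=m+n$. At a regular $\theta$ with Jacobian $J$, define

$$\kappa(\theta)=\max\{1,\ \|\theta\|,\ 1/\sigma_d(J)\},$$

where $\sigma_d(J)$ is the smallest nonzero singular value.

An algorithm receives a locally identifiable mask, a regular $\theta$, a gradient $g$ and a radius $\eta\in(0,1]$, all rational. It returns rational parameters $\theta^+$. Its *progress* is $\Delta(\theta)=\langle g,\phi(\theta)-\phi(\theta^+)\rangle$. For a constant $C$, we ask for three properties:

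1. **Bounded steps:** $\|\phi(\theta^+)-\phi(\theta)\|\le\eta$.
2. **Descent:** $\Delta(\theta)\ge\eta\|J^\top g\|/(\ell\kappa(\theta))^C$.
3. **Approximate invariance:** $\Delta(\theta')\ge\Delta(\theta)/\ell^C$ for equivalent regular $\theta,\theta'$ and the same $g,\eta$.

A normalized gradient step on the factor with the larger gradient has properties 1 and 2. Without a mask, the same step taken with the unmagnified gradients of Yen et al. has all three.

**Theorem 2.** *Fix any $C$, and consider masked LoRA of rank two.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has properties 1–3 for all masks.*

*(b) Unconditionally, no algorithm has them for all masks if $\theta^+$ is always joined to $\theta$ by a continuous path whose outputs stay within distance $\eta$ of $\phi(\theta)$.*

*Both statements hold even if the properties are required only when $\kappa$ and $1/\eta$ are bounded by a suitable polynomial in $\ell$, depending on $C$.*

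The proof is in Appendix A.2. We construct a factorization that is about to cease to exist as the output moves downhill, while an equivalent factorization can continue. An invariant method must continue from both. From the first it can do so only by jumping to another factorization, which encodes a large independent set in a graph.

## 4 Related Work

**Related Optimizers.** Gauge-invariant methods include scaled or Riemannian gradient descent (Tong et al., 2021; Zhang & Pilanci, 2024), LoRA-RITE (Yen et al., 2025) and LoRA-Muon (Cesista et al., 2026). Li et al. (2026) study adapters through their gauges and verify the equivariance of LoRA-RITE.

The closest negative results start from a linear symmetry and exclude a restricted family of updates: diagonal preconditioners (Yen et al., 2025), entrywise rules (Singh, 2026), or standard block-local rules (Kim, 2026). Theorem 1 allows full preconditioners and derives the linearity of the symmetry.

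Natural gradient is invariant to smooth reparameterization for infinitesimal steps, and to affine reparameterization for finite steps (Martens, 2020). Song et al. (2018) raise the order of invariance with geodesic corrections. These statements are asymptotic in the step size for a given pair of parameterizations. Theorem 2 concerns one step radius shared by all equivalent parameters.

Our continuation argument follows the monodromy pattern used to extend local isometries (Kobayashi & Nomizu, 1963). Polynomiality on step spaces takes the place of metric completeness.

**Variants of LoRA.** Masked adapters are used to retrain pruned models (Zimmer et al., 2023). Their hidden symmetries are the multiple solutions of a matrix completion problem (Király et al., 2015). Kohn et al. (2022) study the geometry of factored convolutions. Low-rank completion is known to be hard (Peeters, 1996; Hardt et al., 2014), and encoding constraints in small minors is a standard idea. In Theorem 2 a completion is already given, and only one small step is requested.

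## 5 Results on Specific Adapters

**Masked LoRA.**

**Corollary 1.** *Suppose the mask is locally identifiable and $\min(m,n)\ge(3r^2+1)r$. An invariant preconditioned optimizer exists if and only if the visible entries determine $AB^\top$ within some generic set.*

*Proof.* By Theorem 1, it suffices to show that the identity is the only linear symmetry. The bipartite graph of the mask is connected, since otherwise rescaling one component would contradict local identifiability.

Suppose $(LZR^\top)_{ij}=Z_{ij}$ for all $Z$ and all $(i,j)\in\mathcal E$. Then $L$ and $R$ are diagonal, with $L_{ii}R_{jj}=1$ on $\mathcal E$. Connectivity makes the map the identity. A symmetry involving a transpose would make row $i$ of its left matrix proportional to $e_j$ for every neighbor $j$ of $i$, and likewise for columns. Every vertex would then have degree one, contradicting connectivity. ∎

**Convolutional adapters.** Let $r=1$ and $m=n$. Read the factors $a,b$ as polynomials of degree less than $n$, and let $\phi(a,b)=ab$ be the composed filter.

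**Corollary 2.** *For $n\ge4$, no preconditioned optimizer is transformation invariant for this adapter.*

*Proof.* Coprime pairs of full degree are regular. Suppose $(La)(Rb)=ab$ identically. Taking $b=1$ shows that $La$ divides $a$. Hence $La$ is proportional to $a$ whenever it has full degree, so $L$ and $R$ are scalar. The only linear symmetries are therefore the identity and the exchange of the factors.

On the open set of filters with $2n-2$ distinct real roots, there are $\binom{2n-2}{n-1}>2$ products with each output. Each depends on the filter through a local diffeomorphism. For any generic set, some filter thus has all of its products in that set. Condition (b) of Theorem 1 fails. ∎

## 6 Conclusions

For wide, locally identifiable analytic adapters, preconditioned optimizers can be exactly invariant only when the hidden symmetries are linear. In that case LoRA-RITE already suffices in a suitable basis. For nonlinear symmetries, even approximate invariance can be computationally intractable.

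**Limitations.** Theorem 1 does not cover adapters with additional continuous symmetries, such as Hadamard products of LoRA pairs. It uses continuity of $P$ on all full-rank factors, and we do not claim that its width condition is optimal. Theorem 2 concerns constructed masks and says nothing about typical pruning patterns. Neither theorem implies that a non-invariant optimizer trains poorly.

## References

F. L. Cesista, K. Crowson, C. Simal, S. Biderman. LoRA-Muon: Spectral steepest descent on the low-rank manifold. arXiv:2606.12921, 2026.

M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT, 2014.

J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

B. J. Kim. Same function, different trajectory: No standard optimizer is equivariant to transformer reparameterization. arXiv:2610.18085, 2026.

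F. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. JMLR, 2015.

S. Kobayashi, K. Nomizu. *Foundations of Differential Geometry*, Vol. I. Interscience, 1963.

K. Kohn, T. Merkh, G. Montúfar, M. Trager. Geometry of linear convolutional networks. SIAM J. Appl. Algebra Geom., 2022.

X. Li, Z. Sha, C. Yang, D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.

M. Marcus, B. N. Moyls. Transformations on tensor product spaces. Pacific J. Math., 1959.

J. Martens. New insights and perspectives on the natural gradient method. JMLR, 2020.

R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica, 1996.

D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.

Y. Song, J. Song, S. Ermon. Accelerating natural gradient with higher-order invariance. ICML, 2018.

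T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. JMLR, 2021.

J.-N. Yen, S. Si, Z. Meng, F. Yu, S. S. Duvvuri, I. S. Dhillon, C.-J. Hsieh, S. Kumar. LoRA Done RITE: Robust invariant transformation equilibration for LoRA optimization. ICLR, 2025.

F. Zhang, M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. ICML, 2024.

M. Zimmer, M. Andoni, C. Spiegel, S. Pokutta. PERP: Rethinking the prune-retrain paradigm in the era of LLMs. arXiv:2312.15230, 2023.

## A Appendix

### A.1 Proof of Theorem 1

We use three classical facts.

- **(F1)** The complement of a real algebraic subset of an affine space is connected if the subset has codimension at least two. It is simply connected if the codimension is at least three.
- **(F2)** For $1\le s<\min(m,n)$, the complex $m\times n$ matrices of rank at most $s$ form an irreducible variety. Its singular locus consists of the matrices of rank at most $s-1$ (Harris, 1992).
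- **(F3)** A linear bijection of the complex $m\times n$ matrices that preserves rank one is $Z\mapsto LZR^\top$ or, if $m=n$, $Z\mapsto LZ^\top R^\top$ (Marcus & Moyls, 1959). If the map is real, $L$ and $R$ can be rescaled to be real.

Rank-deficient $m\times r$ matrices have codimension $m-r+1$. By (2), the set $V\setminus\Omega$ has codimension at least $3\gamma+1\ge4$. In particular, $\Omega$ is simply connected.

#### (a) implies (b)

Fix an invariant preconditioned optimizer, with generic set $\mathcal M_0$. For $\theta\in\Omega$, put

$$H_\theta=P(\theta)K_\theta^\perp,\qquad S_\theta=\theta+H_\theta,\qquad N_\theta=H_\theta^\perp=P(\theta)^{-1}K_\theta .$$

These spaces vary continuously with $\theta$. Positive definiteness makes $H_\theta$ a complement of $K_\theta$. Hence $\pi$ restricts to a local diffeomorphism from the *slice* $S_\theta$ to $\mathcal M$ at $\theta$.

**Lemma 1.** *Let $f$ be analytic near a regular point $\theta$. Suppose that for every history, $f(\theta+\eta u(\theta,\omega))$ is a polynomial of degree at most two for small $\eta\ge0$. Then $f|_{S_\theta}$ is a polynomial of degree at most two near $\theta$. If all the former polynomials vanish, so does the latter.*

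*Proof.* Each homogeneous Taylor term of degree greater than two vanishes on the directions $u(\theta,\omega)$. It therefore vanishes on limits of their multiples. By regularity, $D\phi(\theta)^\top$ has range $K_\theta^\perp$, so Definition 3 places all of $H_\theta$ among these limits. For the last statement, apply the same argument to every Taylor term. ∎

A *twin* on a connected open set $U\subset\Omega$ is an analytic map $\sigma:U\to E$ such that

$$\sigma(U)\subset\mathcal X,\qquad \sigma(U)\cap\mathcal M\ne\emptyset,\qquad \psi\circ\sigma=\phi .$$

Call $\theta\in U$ *good* if both $\pi(\theta)$ and $\sigma(\theta)$ lie in $\mathcal M_0$.

Good points are dense. Indeed, by analyticity, $\sigma$ takes values in $\mathcal M$ on an open dense set. At regular points of that set, $\sigma$ is a submersion to $\mathcal M$, because $D\phi$ has rank $d$. Submersions pull open dense sets back to open dense sets, so Baire's theorem applies.

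**Lemma 2.** *If $\theta,\theta'$ are equivalent and have products in $\mathcal M_0$, there is a twin near $\theta$ with $\sigma(\theta)=\pi(\theta')$. Near any good point $\theta$, any twin is a function of $\pi$, and its restriction to $S_\theta$ is a polynomial $q_\theta$ of degree at most two.*

*Proof.* The map $\psi$ embeds a neighborhood of $\pi(\theta')$ in $\mathcal M$. It therefore has an analytic left inverse $\rho$, defined near $\phi(\theta')$ in $\mathbb R^N$, with values in $\mathcal M$. Put $\sigma=\rho\circ\phi$, which is a function of $\pi$. By (1), for small $\eta\ge0$,

$$\sigma\big(\theta+\eta u(\theta,\omega)\big)=\pi\big(\theta'+\eta u(\theta',\omega)\big).\tag{3}$$

Thus $\psi\circ\sigma-\phi$ vanishes along every step. By Lemma 1 it vanishes on $S_\theta$ near $\theta$. It is a function of $\pi$, and the slice covers a neighborhood of $\pi(\theta)$, so it vanishes near $\theta$. Hence $\sigma$ is a twin.

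Now let $\sigma$ be any twin and $\theta$ a good point. Choose $\theta'$ with $\pi(\theta')=\sigma(\theta)$. Then $\sigma=\rho\circ\phi$ near $\theta$, so (3) holds. Its right side is quadratic in $\eta$, and Lemma 1 applies. ∎

**Lemma 3.** *Every germ of a twin extends to a twin on $\Omega$.*

*Proof.* Fix $\theta_0\in\Omega$, which need not be regular. For $\theta$ near $\theta_0$, choose linear isomorphisms $I_\theta:H_{\theta_0}\to H_\theta$ that depend continuously on $\theta$. The polynomial maps $\xi\mapsto\pi(\theta+I_\theta\xi)$ have continuously varying coefficients, and are local diffeomorphisms to $\mathcal M$ at $\xi=0$.

By the inverse function theorem with uniform constants, they have analytic local inverses on a common neighborhood of $\pi(\theta_0)$. Consequently there is a ball $U\subset\Omega$ about $\theta_0$ such that each $\theta\in U$ admits an analytic map

$$s_\theta:U\to S_\theta,\qquad \pi\circ s_\theta=\pi,\qquad s_\theta(\theta)=\theta .$$

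Let $\sigma$ be a twin on a connected open subset of $U$, and choose a good point $\theta$ in that subset. By Lemma 2, $\sigma=q_\theta\circ s_\theta$ near $\theta$. The right side is analytic on all of $U$. The minor equations defining $\mathcal X$ and the identity $\psi\circ\sigma=\phi$ persist by analyticity.

So every germ of a twin at a point of $U$ extends to a twin on $U$. Covering a path by finitely many such balls, we can continue germs along every path. Since $\Omega$ is simply connected, the monodromy theorem gives a global twin. ∎

**Lemma 4.** *A twin on $\Omega$ is a polynomial of degree at most two.*

*Proof.* Each slice has codimension $\gamma$, so $S_\theta\cap\Omega$ is connected by (F1). For good $\theta$, analyticity gives $\sigma=q_\theta$ on all of $S_\theta\cap\Omega$. A nonempty intersection of two slices has codimension at most $2\gamma$, so $\Omega$ is dense in it. The polynomials $q_\theta$ therefore agree on pairwise intersections.

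*Slices in general position.* Let $Y\subset V$ be a subspace of dimension at most $3\gamma$. We claim that the open set $\{\theta:N_\theta\cap Y=0\}$ is nonempty.

The $A_j$-components of a basis of $Y$ have at most $3\gamma r_j$ columns in total. By (2), there is a full-rank $A_j$ whose columns are orthogonal to all of them. Choose $B_j$ in the same way. Then $K_\theta\perp Y$. If $P(\theta)^{-1}v\in Y$ with $v\in K_\theta$, then $\langle v,P(\theta)^{-1}v\rangle=0$, so $v=0$. This proves the claim.

Apply the claim four times, using the density of good points. We obtain good points $\theta_1,\theta_2,\theta_3$ and a nonempty open set $O$ such that the sum

$$N_{\theta_1}+N_{\theta_2}+N_{\theta_3}+N_\theta$$

is direct for every $\theta\in O$.

*Gluing.* Consider $t\ge3$ slices at good points, with independent normal spaces. In suitable affine coordinates $(x_1,\dots,x_t,z)$, slice $i$ is $\{x_i=0\}$. Every monomial of degree at most two omits some block $x_i$. Give that monomial the coefficient it has in the polynomial on slice $i$. Pairwise agreement makes this independent of the choice of $i$. The result is the unique polynomial of degree at most two that extends all $t$ pieces.

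Let $F$ be this polynomial for $\theta_1,\theta_2,\theta_3$. For a good $\theta\in O$, the polynomial for all four slices equals $F$, by uniqueness on the first three. Thus $\sigma(\theta)=F(\theta)$ on a dense subset of $O$. By analyticity, $\sigma=F$ on $\Omega$. ∎

**Lemma 5.** *A twin on $\Omega$ equals $\Lambda\circ\pi$ for a linear symmetry $\Lambda$.*

*Proof.* The polynomial $\sigma$ is a function of $\pi$ near a good point. It is therefore invariant under gauge transformations near the identity, and by Zariski density under all of them.

Invariance under diagonal gauge matrices leaves only a constant term and terms that are bilinear in matching columns of $A_j$ and $B_j$. Invariance under permutation matrices makes these bilinear maps equal within each pair. Hence $\sigma=Z_0+\Lambda\circ\pi$ with $\Lambda$ linear.

The image of $\sigma$ contains an open subset of $\mathcal M$, which affinely spans $E$. So $\Lambda$ is invertible. The map $T(Z)=Z_0+\Lambda Z$ sends the irreducible complex variety $\mathcal X_{\mathbb C}$ into itself. By dimension, it sends it onto itself.

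For $0\le s_j\le r_j$, let $\mathcal X(s)$ be the variety of complex tuples with $\operatorname{rank}Z_j\le s_j$. By (F2), the irreducible components of its singular locus are the varieties $\mathcal X(s-e_j)$ with $s_j\ge1$. By induction, $T$ permutes the varieties $\mathcal X(s)$ and preserves $\sum_js_j$.

In particular, $T$ fixes $\mathcal X(0)=\{0\}$, so $Z_0=0$. It also permutes the rank-one cones $\mathcal X(e_j)$, and hence the summands of $E$ that they span. Corresponding summands have the same shape up to transposition, because the maximal linear subspaces of $\mathcal X(e_j)$ have dimensions $m_j$ and $n_j$.

By (F3), $\Lambda$ has the form in Definition 2 on each summand. Such maps preserve rank, so corresponding slots have equal $r_j$. Finally, $\psi\circ\Lambda\circ\pi=\psi\circ\pi$ on $\Omega$, and by continuity on $V$. ∎

Lemmas 2–5 prove (b).

If $P$ is block diagonal across pairs, then $\Omega$, $S_\theta$ and $N_\theta$ are products over the pairs. The dimension counts in Lemma 4 can then be made in each pair separately, with $r_j^2$ in place of $\gamma$. The set $V\setminus\Omega$ still has codimension at least four, so the rest of the proof is unchanged.

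#### Finiteness of the group

Let $\Gamma$ be the group of linear symmetries. Since $\mathcal X$ is a cone and $\psi$ is analytic, a linear map preserves $\psi$ on $\mathcal X$ exactly when it preserves every homogeneous Taylor term of $\psi$ there. These are polynomial conditions on the map, and finitely many of them suffice by the Hilbert basis theorem. So $\Gamma$ is semialgebraic.

Choose finitely many regular products that span $E$. An element of $\Gamma$ near the identity fixes each of them, because $\psi|_{\mathcal M}$ is locally injective there. Thus $\Gamma$ is discrete, and a discrete semialgebraic set is finite.

#### (b) implies (c), and (c) implies (a)

The matrices $L_j,R_j$ of a linear symmetry define a linear map of $\bigoplus_j(\mathbb R^{m_j}\oplus\mathbb R^{n_j})$ that permutes the summands. They are determined up to $(L_j,R_j)\mapsto(tL_j,R_j/t)$. Normalize them by

$$|\det L_j|^{1/m_j}=|\det R_j|^{1/n_j}.$$

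This leaves only signs undetermined and is preserved under composition. The normalized maps therefore form a finite group.

Average the standard inner product over this group. The summands remain mutually orthogonal, and we choose an orthonormal basis in each. In these bases, every linear symmetry acts by multiplying factors on the left by orthogonal matrices, exchanging the two factors of some pairs, and permuting pairs.

Riemannian gradient descent and LoRA-RITE, with common hyperparameters across pairs, commute with all three operations. Their updated products are also gauge invariant (Yen et al., 2025, Theorem 2). Hence $\pi(\theta')=\Lambda\pi(\theta)$ implies

$$\pi\big(\theta'+\eta u(\theta',\omega)\big)=\Lambda\,\pi\big(\theta+\eta u(\theta,\omega)\big).$$

Applying $\psi$ gives (1), which proves (c). Both methods are preconditioned by Section 2.2, so (c) implies (a). ∎

### A.2 Proof of Theorem 2

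#### Encoding equations in a mask

Associate each row and column of the weight matrix with its vector in $\mathbb R^2$, that is, with the corresponding row of $A$ or $B$. Reserve two *anchor columns* with vectors $(1,0)$ and $(0,1)$. Their visible entries prescribe coordinates of the row vectors.

A *constant row* has both anchor entries visible. We include the constant rows $(0,1)$ and $(1,-1)$, and a row $(1,c)$ for each constant input $c$ below. A *variable row* has one visible anchor entry, equal to 1, so it has the form $(1,x)$ or $(w,1)$.

Every other column has three visible entries. Appending those entries to their three row vectors gives a $3\times3$ matrix whose determinant must vanish. Conversely, if this determinant vanishes and two of the row vectors are independent, the column vector exists and is unique. We use three kinds of column.

| Row vectors | Visible entries | Equation |
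|---|---|---|
| $(1,x),\ (1,x'),\ (1,z)$ | $0,\ 1,\ \lambda$ | $z=(1-\lambda)x+\lambda x'$ |
| $(1,\bar x),\ (w,1),\ (1,-1)$ | $1,\ 1,\ 0$ | $w=\bar x$ |
| $(1,x),\ (w,1),\ (0,1)$ | $0,\ 1-c,\ 1$ | $xw=c$ |

An *average* adds a variable $z$ and one column of the first kind. Given a row $(1,s)$, the gadget $\mathrm{Split}(s,c)$ adds variables $x,\bar x,w$ and three columns, which impose

$$(x+\bar x)/2=s,\qquad w=\bar x,\qquad xw=c.$$

Thus $x$ and $\bar x$ are the roots of $t^2-2st+c$. We call $s^2-c$ the *discriminant* of the gadget.

With $v$ variable rows and $v_0$ constant rows, there are $v+2$ columns and $4v+2v_0$ visible entries. This equals $d=2(m+n)-4$. A full-rank pair is therefore regular exactly when its Jacobian is onto.

#### The instance

Let $(G_0,k_0)$ be an instance of Independent Set. Let $G$ consist of two disjoint copies of $G_0$, and put $\alpha=2k_0-1$. In a yes-instance, $G$ has an independent set of size $\alpha+1$. Any independent set of size at least $\alpha$ in $G$ certifies a yes-instance.

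Add an independent set $I$ of $\alpha$ new vertices, each adjacent to every vertex of $G$. Number all the vertices $1,\dots,\nu$, and build the following gadgets.

- **Vertices.** For each vertex $i$, use $\mathrm{Split}(3/2,2)$. Then $\{x_i,\bar x_i\}=\{1,2\}$. Call $i$ *selected* if $x_i=1$.
- **Edges.** For each edge $ij$, use two averages to compute $(4+x_i)/2$ and then $s=(4+x_i+x_j)/3$. Apply $\mathrm{Split}(s,16/3)$. Its discriminant is $-4/3$, $1/9$ or $16/9$ when two, one or no endpoints are selected.
- **Counting.** Put $z_0=3\nu$ and $z_i=(iz_{i-1}+\bar x_i)/(i+1)$. If $b$ vertices are selected, then $z_\nu=s_b:=(4\nu+b)/(\nu+1)\in[2,5]$. Apply a final $\mathrm{Split}(z_\nu,c_*)$ with $c_*=s_\alpha^2-\tau^2$.

In the edge and counting averages, the two inputs always differ by at least $1/2$. Consecutive values $s_b^2$ differ by at least $4/(\nu+1)$.

The radius $\eta$ will be a small inverse polynomial in $\nu$. Put $\delta=s_{\alpha+1}^2-s_\alpha^2$. By bisection, find a rational $t\in(0,\sqrt\delta)$ such that

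$$\tau=(\delta/t-t)/2\in[\eta/2,\eta].$$

The final discriminant is then $\tau^2$ for $b=\alpha$, and $((\delta/t+t)/2)^2$ for $b=\alpha+1$. Both are rational squares.

Let $y^0$ be the vector of visible entries. Every independent set of size $\alpha$ or $\alpha+1$ gives a rational pair with output $y^0$. Let $\theta_I$ be such a pair for $I$, which we can construct in polynomial time. In a yes-instance, let $\theta_*$ be such a pair for an independent set of size $\alpha+1$.

#### Nearby outputs

Let $\|y-y^0\|_\infty\le\varepsilon$, with $\varepsilon$ at most a sufficiently small inverse polynomial in $\nu$. Take any real pair with output $y$. The block formed by the anchor columns and the first two constant rows is invertible. We may therefore change gauge so that the anchor vectors are exactly $(1,0)$ and $(0,1)$. The determinant equations then have coefficients that are polynomials in $y$.

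An average remains an affine equation. Its output error is at most the corresponding convex combination of its input errors, plus $O(\nu\varepsilon)$.

In a Split, the first equation expresses $\bar x$ as an affine function of $x$. The other two become

$$a_2(x)w+b_2(x)=0,\qquad a_3(x)w+b_3(x)=0,$$

where $a_2,b_2,a_3,b_3$ are affine in $x$, with unperturbed values $-1,\ 2s-x,\ -x,\ c$. Hence $a_2b_3-a_3b_2=0$. After normalization this is a monic quadratic $x^2-2\tilde sx+\tilde c=0$. If the input $s$ has error $\varepsilon'$, the coefficients have error $O(\varepsilon+\varepsilon')$. Each root determines $\bar x$ and $w$. A real solution requires the discriminant $\tilde s^2-\tilde c$ to be nonnegative.

Apply these estimates to the gadgets in order. Each $x_i$ is within $O(\varepsilon)$ of 1 or 2, which defines a selected set $S$. All later inputs and discriminants have error $O(\nu^2\varepsilon)$. For small $\varepsilon$ and $\eta$, the edge gadgets and the final gadget therefore give

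$$S\text{ is independent and }|S|\ge\alpha.\tag{4}$$

The same estimates hold for complex $y$. Below, $K$ and $K'$ denote polynomials in $\nu$ that do not depend on $\eta$.

*Conditioning.* Choose every root by continuation from $\theta_*$, and solve for the column vectors. All discriminants, and all $2\times2$ determinants that we invert, are at least inverse polynomial in modulus. This gives a holomorphic, polynomially bounded right inverse of $\phi$ on a polydisc of inverse polynomial radius about $y^0$.

By Cauchy's estimates, the Jacobian at $\theta_*$ has a right inverse of polynomial norm. Thus $\theta_*$ is regular and $\kappa(\theta_*)\le K$. The same argument on a polydisc of radius $\tau^2/\operatorname{poly}(\nu)$ shows that $\theta_I$ is regular, with $\kappa(\theta_I)\le\operatorname{poly}(\nu/\eta)$.

*The gradient.* Choose the vertex roots according to $I$, and let $h(y)$ be the resulting final discriminant. This function is holomorphic and bounded on a polydisc whose inverse polynomial radius does not depend on $\eta$. It satisfies $h(y^0)=\tau^2$.

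Put $g=\nabla h(y^0)$. This vector is rational. It is computable in polynomial time by implicit differentiation of the vertex and counting equations, which requires solving a nonsingular rational linear system. Its coordinate at the entry $1-c_*$ equals 1, so $\|g\|\ge1$. After enlarging $K$, Cauchy's estimates give

$$h(y)\le\tau^2+\langle g,y-y^0\rangle+K\|y-y^0\|^2\tag{5}$$

on the polydisc of half that radius.

#### The reduction

Suppose an algorithm has properties 1–3, and consider a yes-instance. At $\theta_*$ the Jacobian is onto, so $\|J^\top g\|\ge1/K$. Properties 2 and 3 then give

$$\Delta(\theta_I)\ge\frac{\Delta(\theta_*)}{\ell^C}\ge\frac{\eta}{K'} .$$

Run the algorithm at $\theta_I$. By property 1, its result has a selected set $S$ that satisfies (4).

If $S=I$, the final gadget has a real solution, so $h\ge0$ at the new output. Inequality (5) then yields

$$\Delta(\theta_I)\le\tau^2+K\eta^2\le(K+1)\eta^2 .$$

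Choose $\eta<1/((K+1)K')$, and small enough for the estimates above. The two bounds on $\Delta(\theta_I)$ are then incompatible, so $S\ne I$.

Every vertex of $I$ is adjacent to every vertex of $G$, and $|S|\ge|I|$. Hence $S$ is an independent set of size at least $\alpha$ in $G$. We can read $S$ from the returned factors and verify it in polynomial time. No such set exists in a no-instance. A polynomial-time algorithm would therefore decide Independent Set, which proves (a).

For (b), take any yes-instance. Along a continuous path whose outputs stay within distance $\eta$ of $y^0$, the gauge-fixed coordinates $x_i$ vary continuously and remain close to $\{1,2\}$. The selected set therefore stays equal to $I$, which we have just excluded.

The argument used only polynomially bounded values of $\kappa$ and $1/\eta$, which gives the last statement of the theorem. ∎
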